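# On the relaxation time of HMC with little or no momentum refreshment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider HMC on a compact connected Riemannian manifold, with mixing angle $\theta$ and one leapfrog step per trajectory, the step size being uniform in $(0,h)$. We show that for every smooth potential and small $h$ the $L^2$ relaxation time is at least a constant times $1/(\theta^2+h^6)+\theta^2/h^2$. Generic potentials attain this bound up to a constant, so for them HMC converges geometrically even if the momenta are never refreshed. The results for generic potentials hold on every such manifold for the drift–kick–drift leapfrog, and on symmetric spaces for the kick–drift–kick leapfrog. For lattice gauge theories the term $h^6$ is absent.

## 1. Introduction

Hybrid Monte Carlo (HMC) [1] alternates a momentum refreshment, which may be partial with mixing angle $\theta$ [2], and a leapfrog trajectory subject to a Metropolis test. Kennedy and Yu [3] established its geometric convergence on compact Riemannian manifolds by analysing trajectories of a single step. All the contraction in their drift condition, a factor $\cos^2\theta$, comes from the refreshment, and their Doeblin constant also vanishes as $\theta\to0$. We determine how far this dependence on $\theta$ can be improved.

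With a fixed step size and $\theta=0$ the chain stays on a countable set. We therefore draw the step size uniformly from $(0,h)$. Randomizing it is a familiar precaution against resonances [4]. We write TVT and VTV for the drift–kick–drift and kick–drift–kick leapfrog, and $\tau$ for the relaxation time, defined in section 2.

**Theorem 1.1.** Let $V$ be a smooth potential on a compact connected Riemannian manifold $\mathcal M$. There are $c,C,h_0>0$, depending on $\mathcal M$ and $V$, such that the following hold for $0<h\le h_0$ and $0\le\theta\le\pi/2$.

(a) For either leapfrog,
$$c\left(\frac1{\theta^2+h^6}+\frac{\theta^2}{h^2}\right)\le\tau\le C\left(\frac1{\theta^2}+\frac{\theta^2}{h^2}\right).$$

(b) Suppose that $V$ is non-degenerate (Definition 3.1), and that either the leapfrog is TVT or $\mathcal M$ is a symmetric space. Then
$$\tau\le C\left(\frac1{\theta^2+h^6}+\frac{\theta^2}{h^2}\right).$$

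Non-degenerate potentials are generic, while lattice gauge theories attain the upper bound in (a). Thus neither side of (a) can be improved. Symmetric spaces include tori, spheres and compact Lie groups with bi-invariant metrics. We do not know whether (b) holds for VTV, the ordering used in [3], on all compact manifolds.

The main point is (b) at $\theta=0$. The only random inputs are then one step size and one accept/reject decision per trajectory. These suffice to equilibrate the whole non-compact phase space, in order $h^{-6}$ steps. By comparison, the best choice $\theta\asymp\sqrt h$ needs order $h^{-1}$ steps.

The convergence results for HMC and its variants that we know, such as [3, 5–8], all use refreshment. The upper bound in (a) is a discrete analogue of known bounds for Langevin dynamics on manifolds [9, 10]. The closest work without refreshment is that of Agazzi, Mattingly and Melikechi [11], who obtain unique ergodicity of conservative random splitting schemes from a Lie bracket condition. Abdulle and Garegnani [12] bound the energy error of symplectic integrators with random steps, and the zigzag process is known to converge without refreshment [13]. We borrow the bracket method as used in [11], path arguments as in [14], and the use of negative moments of random matrix products near a fixed point [15, 16].

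Section 2 gives two conditions that imply geometric convergence, and sections 3 and 4 verify them without using any refreshment. Section 5 completes the proof of Theorem 1.1, and section 6 contains the examples.

## 2. A criterion for geometric convergence

Let $\mathcal P$ be a Markov kernel with invariant probability measure $\mu$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of complex $L^2(\mu)$, and put $\|f\|_K^2=\int_K|f|^2d\mu$. Operator norms are taken on functions of mean zero. The *relaxation time* is
$$\tau\equiv\inf\{N:\|\mathcal P^N\|\le\tfrac12\}.$$
If $G\ne0$ has mean zero, a telescoping sum shows that
$$\|\mathcal PG-G\|\le\varepsilon\|G\|\quad\Longrightarrow\quad\tau\ge1/(2\varepsilon).\tag{1}$$

For upper bounds we use Berger's inequality [17]: if an operator on a complex Hilbert space satisfies $|(f,Af)|\le\rho\|f\|^2$ for all $f$, then $\|A^N\|\le2\rho^N$.

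**Theorem 2.1.** Let the kernel $\mathcal S$ preserve $\mu$, let $\nu$ be a measure with $\nu(dz,dz')\le\mu(dz)\mathcal S(z,dz')$, and put
$$\mathcal E_\alpha(f)\equiv\int|f(z')-e^{i\alpha}f(z)|^2\,d\nu.$$
Suppose there are a set $K$ with $\mu(K)\ge\frac34$ and constants $\Gamma,C_0\ge1$ for which the following hold.

**LPC:** *Local Poincaré Condition.* For all $f\in L^2(\mu)$ and $\alpha\in\mathbb R$,
$$\min_{\zeta\in\mathbb C}\|f-\zeta\|_K^2\le\Gamma\,\mathcal E_\alpha(f).$$

**EC:** *Escape Condition.* For all real $g\in L^2(\mu)$,
$$\|g\|^2\le C_0\left(\|g\|_K^2+\Gamma\,\mathcal E_0(g)\right).$$

Then for every $\mu$-reversible kernel $\mathcal R$,
$$\|(\mathcal{RSR})^N\|\le2\left(1-\frac1{100\,C_0\Gamma}\right)^N.$$

*Proof.* Let $f$ have mean zero, put $\delta^2=2C_0\Gamma\mathcal E_\alpha(f)$, and take $\zeta$ from the LPC. The function $g=|f|-|\zeta|$ satisfies $\|g\|_K\le\|f-\zeta\|_K$ and $\mathcal E_0(g)\le\mathcal E_\alpha(f)$, so the EC gives $\|g\|\le\delta$. Splitting $\int f\,d\mu=0$ over $K$ and its complement gives $\frac34|\zeta|\le2\delta+\frac14|\zeta|$. Hence $\|f\|\le|\zeta|+\delta\le5\delta$.

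Choose $\alpha$ to be the argument of $\int\bar f\,\mathcal Sf\,d\mu$. Then
$$2\|f\|^2-2|(f,\mathcal Sf)|\ge\mathcal E_\alpha(f)\ge\frac{\|f\|^2}{50\,C_0\Gamma}.$$
Apply this to $\mathcal Rf$, note that $\mathcal R$ is a self-adjoint contraction, and use Berger's inequality. □

## 3. The Local Poincaré Condition (LPC) for HMC

### HMC with a random step size

From now on $\mathcal M$ is compact, connected, without boundary and of dimension $n$. We identify vectors and covectors using the metric. For $z=(q,p)\in T^*\mathcal M$ let $H=T+V$, with $T=\frac12|p|^2$. We add a constant to $V$ so that $d\mu=e^{-H}dz$ is a probability measure, where $dz$ is Liouville measure.

The Hamiltonian vector field $\hat F$ of a function $F$ acts on functions by differentiation, and $\sigma_F(s)$ is its flow. Angle brackets denote averages over random parameters. Constants $c,C$ never depend on $h$, $\theta$ or the function being estimated.

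The leapfrog step is
$$\Psi_t=\sigma_V(\tfrac t2)\,\sigma_T(t)\,\sigma_V(\tfrac t2)\quad\text{(VTV)}\qquad\text{or}\qquad\Psi_t=\sigma_T(\tfrac t2)\,\sigma_V(t)\,\sigma_T(\tfrac t2)\quad\text{(TVT)}.$$
It preserves $dz$, and $\Psi_{-t}=\Psi_t^{-1}$. Its Taylor series in $t$ is that of the time-$t$ flow of the shadow Hamiltonian [18]
$$H+t^2B+t^4B'+\cdots,\qquad B=a\,\nabla^2V(p,p)+b\,|dV|^2.\tag{2}$$
Here $(a,b)=(\frac1{12},-\frac1{24})$ for VTV and $(-\frac1{24},\frac1{12})$ for TVT. All the coefficients in (2) are even polynomials in $p$, and $B'$ has degree at most four.

As in [3], the HMC kernel is $\mathcal P=\mathcal{RSR}$, where both factors preserve $\mu$.

- The *refreshment* $\mathcal R$ replaces $p$ by $p\cos\psi+\eta\sin\psi$, where $\eta$ is a standard Gaussian vector and $\cos\psi=\sqrt{\cos\theta}$. It is reversible, and it multiplies Hermite polynomials of degree $k$ in $p$ by $\cos^k\psi$.
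- The *Metropolis step* $\mathcal S$ draws $t$ uniformly from $(0,h)$ and moves to $\Psi_tz$ with probability $\min(1,e^{-\delta H})$, where $\delta H=H(\Psi_tz)-H(z)$. Otherwise it moves to $(q,-p)$.

We take $\nu$ to consist of the accepted moves, so that
$$\mathcal E_\alpha(f)=\frac1h\int_0^h dt\int|f(\Psi_tz)-e^{i\alpha}f(z)|^2\min\left(e^{-H(z)},e^{-H(\Psi_tz)}\right)dz.\tag{3}$$

### Non-degenerate potentials

**Definition 3.1.** The potential $V$ is *non-degenerate* if

- (N1) its Hessian is invertible at every critical point;
- (N2) it is not constant along any unit-speed geodesic $[0,\infty)\to\mathcal M$;
- (N3) wherever $p\ne0$, the differentials $dH$ and $d(\hat H^kB)$, $k\ge0$, span the cotangent space of $T^*\mathcal M$.

We assume this throughout sections 3 and 4. The *equilibria* are the points $(q,0)$ with $dV(q)=0$. They are finite in number and are fixed by every $\Psi_t$. Their complement $\mathcal X$ is connected.

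**Lemma 3.1.** For each $z\in\mathcal X$ there are $m\ge1$ and $s_0,\dots,s_m>0$ such that the map
$$(s,r)\mapsto\sigma_H(s_m)\,\sigma_B(r_m)\cdots\sigma_H(s_1)\,\sigma_B(r_1)\,\sigma_H(s_0)\,z\tag{4}$$
is a submersion at $(s,0)$.

*Proof.* Suppose a tangent vector $\xi$ at $z$ is annihilated by $dH$ and by $d(B\circ\sigma_H(u))$ for all $u>0$. Differentiate repeatedly in $u$ at a time when the momentum of $\sigma_H(u)z$ is non-zero. By (N3), $\xi=0$.

Hence there are times $0<u_1<\dots<u_m$ such that $\hat H$ and the pullbacks $\sigma_H(u_j)^*\hat B$ span the tangent space at $z$. Choose $s$ with $s_0+\dots+s_{j-1}=u_j$. The partial derivatives of (4) are then the images of these vectors under $D\sigma_H(s_0+\dots+s_m)$. □

### Words

A *word of type $(N,D)$* is a random composition $w=\Psi_{t_L}\cdots\Psi_{t_1}$, with $L\le N$ and $0<|t_k|\le h$, such that for every $k$
$$\Pr(L\ge k,\ |t_k|\in dt)\le D\,dt/h.$$
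The letters $t_k$ may depend on one another, but not on the point $z$ to which the word is applied. A word is *balanced* if it always has equally many positive and negative letters. Its *path* is $z_0=z$, $z_k=\Psi_{t_k}z_{k-1}$.

**Lemma 3.2.** Let $w$ have type $(N,D)$, and let $\Omega$ be a measurable set of pairs $(w,z)$ whose paths satisfy $H(z_k)\le H(z)+E$. If $w$ is balanced, or if $\alpha=0$, then
$$\left\langle\int_\Omega|f(wz)-f(z)|^2d\mu\right\rangle\le e^EDN^2\,\mathcal E_\alpha(f).$$

*Proof.* In either case the phases cancel along the path, so
$$|f(wz)-f(z)|^2\le N\sum_k|f(z_k)-e^{i\alpha\operatorname{sgn}t_k}f(z_{k-1})|^2.$$
On $\Omega$ we have $e^{-H(z)}\le e^E\min(e^{-H(z_{k-1})},e^{-H(z_k)})$. In the $k$th term change variables from $z$ to $z_{k-1}$ if $t_k>0$, and to $z_k$ otherwise. This bounds its integral by $e^E$ times the inner integral in (3) at $t=|t_k|$. The average of that inner integral is at most $D\mathcal E_\alpha(f)$. □

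We shall use two balanced blocks. By (2), in any chart,
$$X_t\equiv\Psi_{2t}\Psi_{-t}=\mathrm{id}+t\hat H+O(t^2),\qquad Y_t\equiv\Psi_{3t}\Psi_{-2t}\Psi_t\Psi_{-2t}=\mathrm{id}+12t^3\hat B+O(t^4).\tag{5}$$
In $Y_t$ the exact flow cancels, and only the integration error remains.

**Lemma 3.3.** Let $G_r=\sigma_{F_m}(r_m)\cdots\sigma_{F_1}(r_1)$, with $F_i\in\{\pm H,\pm B\}$, be defined on a compact set $K$ for all $r$ in a compact box $Q\subset(0,\infty)^m$ with non-empty interior. Let $r$ be uniform on $Q$. There are balanced words $w_r$ of type $(Ch^{-3},C)$ such that $w_rz\to G_rz$ in $C^1(Q\times K)$ as $h\to0$. For small $h$ their paths from $K$ stay in a fixed compact set.

*Proof.* Replace $\sigma_{\pm H}(r_i)$ by $X_t^{\pm k}$, with $k=\lceil C/h\rceil$ and $t=r_i/k$. Replace $\sigma_{\pm B}(r_i)$ by $Y_t^{\pm k}$, with $k=\lceil C/h^3\rceil$ and $t=(r_i/12k)^{1/3}$. For large $C$ all letters lie in $[-h,h]$, and their densities are $O(1/h)$.

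By (5), each block has the form $z\mapsto z+k^{-1}\big(r_i\hat F_i(z)+O(h)\big)$, and the derivatives of the remainder in $(r_i,z)$ are also $O(h)$. The claim is now the convergence of Euler's method, applied to the flow and its variational equation. □

### The proof of the LPC

**Theorem 3.1.** For every compact $K\subset\mathcal X$, the inequality in the LPC holds with $\Gamma=Ch^{-6}$ for small $h$.

*Proof.* Fix $z_*\in\mathcal X$. The map (4) remains a submersion at small positive $r_j$. Follow it by the inverse product, with its own independent time parameters. This gives a product $G_r$ and a point $r_*$ with positive coordinates such that $G_{r_*}z_*=z_*$ and $\partial_rG_rz_*$ is surjective at $r_*$.

Take the words of Lemma 3.3 for a small box around $r_*$. Select $2n$ coordinates of $r$ for which the derivative is invertible. By $C^1$ convergence, the inverse function theorem applies in these coordinates uniformly in the remaining ones, in $z$ near $z_*$, and in small $h$. Thus $z_*$ has a neighbourhood $U$, independent of $h$, such that the law of $w_rz$ dominates $c\mu|_U$ for every $z\in U$. Lemma 3.2 gives
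$$\int_U\int_U|f(z')-f(z)|^2d\mu\,d\mu\le Ch^{-6}\mathcal E_\alpha(f).$$

Since $\mathcal X$ is connected, $K$ is covered by finitely many such sets with connected union. The means of $f$ over two overlapping sets differ by at most $Ch^{-3}\mathcal E_\alpha(f)^{1/2}$, and the result follows. □

## 4. The Escape Condition (EC) for HMC

Without refreshment the chain might be trapped near an equilibrium or at large momentum. We exclude these possibilities in turn. In this section $g\in L^2(\mu)$ is real.

### Equilibria

**Lemma 4.1.** Each equilibrium has arbitrarily small open neighbourhoods $U\subset U'$ such that, for small $h$,
$$\|g\|_U^2\le C\left(\|g\|^2_{U'\setminus U}+h^{-6}\mathcal E_0(g)\right).$$

*Proof.* Use normal coordinates in which the equilibrium is $z=0$ and the Hessian of $V$ is diagonal, with entries $\kappa_j\ne0$. The quadratic parts of $H$ and $B$ satisfy
$$H_2=\tfrac12\sum_j(p_j^2+\kappa_jq_j^2),\qquad B_2=\sum_j(a\kappa_jp_j^2+b\kappa_j^2q_j^2),\qquad\hat H_2B_2=2(b-a)\sum_j\kappa_j^2q_jp_j.$$
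Let $\Delta$ be the time-one flow of the last function. In the plane $(q_j,p_j)$ it is diagonal, with eigenvalues $e^{\pm\chi_j}$ where $\chi_j>0$. Let $\Delta'$ be its conjugate by the flow of $H_2$ for a short time. In each plane the four eigenlines of $\Delta$ and $\Delta'$ are distinct.

Let $M$ be chosen uniformly from $\Delta^{\pm k},\Delta'^{\pm k}$. A unit vector $x$ in the $j$th plane makes an angle bounded away from zero with at least three of the four contracting lines. Therefore
$$\langle\log|Mx|\rangle\ge\tfrac14(3k\chi_j-k\chi_j)-C.$$
Fix $k$ so that this is at least $1$ for every $j$. The planes are orthogonal and invariant, so concavity of the logarithm gives $\langle\log|Mz|\rangle\ge1$ for every unit $z\in\mathbb R^{2n}$. Expanding in a small exponent $s>0$ gives $\sup_{|z|=1}\langle|Mz|^{-s}\rangle<1$. This inequality survives small changes of the four matrices.

By the commutator formula for matrix exponentials, $\Delta^k$ and $\Delta'^k$ are limits of products of flows of $\pm H_2$ and $\pm B_2$. Fix two close approximations. They are the derivatives at $0$ of the corresponding products of flows of $\pm H$ and $\pm B$. Apply Lemma 3.3 to these two products, with small boxes. Let $w$ be chosen uniformly from the two resulting words and their inverses, which approximate the inverse products.

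Every word fixes $0$. Hence on any sufficiently small ball $U$ about $0$, and for small $h$,
$$\langle|wz|^{-s}\rangle\le\gamma|z|^{-s},\qquad\gamma<1.$$
Moreover $wU$ lies in a ball $U'\supset U$ whose radius is a fixed multiple of that of $U$.

Put $g_0=g1_U$ and $L(z)=|z|^{-s}$. When $z$ and $wz$ lie in $U\setminus\{0\}$,
$$2|g_0(z)g_0(wz)|\le g_0(z)^2\frac{L(wz)}{L(z)}+g_0(wz)^2\frac{L(z)}{L(wz)}.$$
The word $w$ preserves $dz$ and has the same law as $w^{-1}$. Integration therefore gives $\int g_0\langle g_0\circ w\rangle\,dz\le\gamma\int g_0^2\,dz$, and so
$$(1-\gamma)\int_Ug^2dz\le\int_Ug\,\langle g-g\circ w\rangle\,dz+\int_Ug\,\big\langle(g1_{U'\setminus U})\circ w\big\rangle\,dz.$$
Now use the Cauchy–Schwarz inequality and Lemma 3.2, noting that $dz$ and $d\mu$ are comparable on $U'$. □

### Large momenta

**Lemma 4.2.** Suppose the leapfrog is TVT or $\mathcal M$ is a symmetric space. There is an $R$ such that, for $h\le1$,
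$$\|g\|^2_{\{|p|\ge R\}}\le\tfrac12\|g\|^2+Ch^{-6}\mathcal E_0(g).$$

*Proof.* We construct words that lower the energy. In the setting of Lemma 3.2, suppose also that on $\Omega$ we have $H(wz)\le H(z)-\Lambda$ and that $wz$ lies in a set $\Sigma$. Changing variables from $z$ to $wz$ gives
$$\left\langle\int_\Omega g^2d\mu\right\rangle\le2e^{-\Lambda}\|g\|_\Sigma^2+2e^EDN^2\mathcal E_0(g).\tag{6}$$

*Two consequences of (N2).* Write $W(s)$ for $V$ along a unit-speed geodesic. By compactness of the unit tangent bundle, $\int|W'|$ is bounded away from zero over all intervals of some fixed length. On the other hand $\int W'$ is bounded over all intervals, and $W'$ is bounded. So there are $S,\beta>0$ such that:

(i) along any geodesic, $\{W'\ge\beta\}$ has measure at least $\beta$ in every interval of length $S$.

Next, $W'''$ cannot vanish on all of $[0,\infty)$, because a bounded quadratic is constant. Put $\Theta(q,p)=\nabla^3V(p,p,p)$. By compactness, after decreasing $\beta$, there are $s_1,\dots,s_J>0$ such that:

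(ii) $\max_j|\Theta(\sigma_T(s_j)y)|\ge2\beta$ for every $y=(q,p)$ with $1\le|p|\le2$.

*The region $|p|\ge A/h$.* We claim that there is a $c_0>0$ with the following property. For every $\Lambda$ there is an $A$ such that, whenever $\lambda\equiv|p|\ge A/h$, a fraction at least $c_0$ of the steps $t\in[-h,h]$ have $\delta H\le-\Lambda$.

For TVT, taking $W$ along the geodesic in the direction of $p$,
$$\delta H=-\lambda t\,W'(\lambda t/2)+O(1).$$
For $A\ge4S$, (i) shows that a fixed fraction of $t\in[h/2,h]$ have $\delta H\le-\beta A/2+C$, as required.

For VTV, put $v(t)=tp-\frac12t^2\nabla V(q)$ and $\Xi(v)=\frac d{ds}V(\exp_q sv)|_{s=1}$. Then
$$\delta H=-\tfrac t2\,dV_q(p)-\tfrac12\Xi(v(t))+O(1).$$
The energy error is unchanged under $(p,t)\mapsto(-p,-t)$, so we may assume $dV_q(p)\ge0$ and take $t\in[h/2,h]$.

On a compact symmetric space the curvature is parallel and non-negative. Hence a Jacobi field $\mathcal J$ with $\mathcal J(0)=0$ satisfies $|\mathcal J(1)|,|\mathcal J'(1)|\le|\mathcal J'(0)|$, and therefore $|d\Xi(v)|\le C(1+|v|)$.

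Given $t_0\in[h/2,h]$, let $\lambda_0=|v(t_0)|/t_0=\lambda+O(1)$. On the window $t_0\le t\le t_0+S/\lambda_0$ we have $|v(t)-(t/t_0)v(t_0)|\le C/\lambda$. Thus
$$\Xi(v(t))=\lambda_0t\,W'(\lambda_0t)+O(1),$$
with $W$ taken in the direction of $v(t_0)$. For large $A$, disjoint windows fill at least half of $[h/2,h]$. Applying (i) in each window proves the claim.

Now fix $\Lambda$ so that $(2/c_0+12J)e^{-\Lambda}\le\frac12$, and fix the corresponding $A$. Applying (6) to a single letter, uniform on $[-h,h]$, gives
$$\|g\|^2_{\{|p|\ge A/h\}}\le\frac2{c_0}\left(e^{-\Lambda}\|g\|^2+\mathcal E_0(g)\right).\tag{7}$$

*The region $R\le|p|<A/h$.* Cover it by the shells $\lambda\le|p|<2\lambda$, where $\lambda=2^iR<A/h$. On one shell put $y=(q,p/\lambda)$ and $\epsilon=\lambda^{-2}$. In these variables $H=\epsilon^{-1}(T+\epsilon V)$, and $\Psi_t$ is the leapfrog step of size $\ell=\lambda t$ for the potential $\epsilon V$.

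For bounded $y$ and $\ell$, this step equals $\sigma_T(\ell)+O(\epsilon\ell)$ and changes $H$ by $O(\ell)$. The block $Y_t$ is smooth in $(\epsilon,\ell,y)$ and is the identity at $\epsilon=0$, so the remainder in (5) is $O(\epsilon\ell^4)$. For the potential $\epsilon V$, the derivative of $T+\epsilon V$ along $\hat B$ is $-a\epsilon\Theta+O(\epsilon^2)$. Consequently
$$Y_t^{\pm1}y=y+O(\epsilon\ell^3),\qquad H(Y_t^{\pm1}y)-H(y)=\mp12a\ell^3\big(\Theta(y)+O(\epsilon+\ell)\big).\tag{8}$$

Let $t$ be uniform on $[\omega h,2\omega h]$, where $\omega\le\frac16$ is chosen below, so that $\ell\le2\omega A$. The word $\Psi_t^{\lfloor s_j/\ell\rfloor}$ takes $y$ to $\sigma_T(s_j)y+O(\epsilon+\ell)$. Along its path $H$ changes by at most a constant $C_1$. Define $2J$ words by
$$w_{j,\pm}=Y_t^{\pm k}\,\Psi_t^{\lfloor s_j/\ell\rfloor},\qquad k=\left\lceil\frac{\Lambda+C_1}{12|a|\beta\ell^3}\right\rceil.$$
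They have type $(C(\lambda h)^{-3},1/\omega)$. By (8), the $k$ blocks together move $y$ by only $O(\epsilon)$.

Choose $\omega$ small and $R$ large, independently of $h$, so that all the errors $O(\epsilon+\ell)$ together alter the bracket in (8) by less than $\beta$. For a given $y$ take $j$ from (ii). With the appropriate sign, each of the $k$ blocks then lowers $H$ by at least $12|a|\beta\ell^3$.

Thus every point of the shell has a label $(j,\pm)$ such that, for all $t$, the word lowers $H$ by at least $\Lambda$. Its path never raises $H$ by more than a constant, and it ends in $\{\lambda/2\le|p|<4\lambda\}$. Each point belongs to at most three of these enlarged shells. Summing (6) over labels and shells gives
$$\|g\|^2_{\{R\le|p|<A/h\}}\le12Je^{-\Lambda}\|g\|^2+C\sum_{i\ge0}(2^iRh)^{-6}\mathcal E_0(g).$$
Adding (7) completes the proof. □

### Convergence without refreshment

**Theorem 4.1.** Under the hypotheses of Theorem 1.1(b), for every $h>0$ there is a $\rho_h<1$ such that $\|\mathcal P^N\|\le2\rho_h^N$ for all $N$ and all $\theta\in[0,\pi/2]$. For small $h$ we may take $\rho_h=1-ch^6$.

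*Proof.* Let $K$ be $\{|p|\le R\}$ with the sets $U$ of Lemma 4.1 removed. Take $R$ large, and the sets $U'$ small and disjoint, so that $\mu(K)\ge\frac34$ and each $U'\setminus U$ lies in $K$. For $h\le h_0$, Theorem 3.1 gives the LPC and Lemmas 4.1 and 4.2 give the EC, with $\Gamma=Ch^{-6}$ and $C_0$ independent of $h$. For $h>h_0$, the form (3) is at least $h_0/h$ times the form for $h_0$. In both cases Theorem 2.1 applies. □

The same proof covers a random number of leapfrog steps per trajectory, provided that this number is independent of $t$ and equals one with a fixed positive probability. One simply keeps only the single-step moves in $\nu$.

**Corollary 4.1.** Under the same hypotheses, for $\theta=0$ and any $h>0$, HMC converges geometrically to $\mu$ in total variation from almost every starting point.

*Proof.* Fix $z\in\mathcal X$. In (4) replace each $\sigma_B(r_j)$ by $\sigma_H(-t_j)\Psi_{t_j}$, whose derivative in $t_j$ is $3t_j^2(\hat B+O(t_j))$. The map remains a submersion for small $t_j>0$. Merge adjacent flows of $H$, which leaves only positive times. Then replace each $\sigma_H(s)$ by $\Psi_{s/k}^k$ with $k$ large.

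This shows that $(t_1,\dots,t_N)\mapsto\Psi_{t_N}\cdots\Psi_{t_1}z$ is a submersion somewhere in $(0,h)^N$, for some $N$. Acceptance probabilities are positive and continuous, so $\mathcal S^N(z,\cdot)$ dominates a positive multiple of $\mu$ on some open set. By Theorem 4.1, any set of positive measure then has positive probability at all large times. The chain on the invariant set $\mathcal X$ is therefore $\mu$-irreducible and aperiodic.

For such chains, geometric convergence in total variation from every $L^2$ density implies geometric convergence from almost every point [19, Theorem 1, (iii)⇒(i)]. Theorem 4.1 supplies the former. □

## 5. The order of the relaxation time

In this section $V$ is any smooth potential, either leapfrog may be used, and $h$ is small.

### The lower bound

**Theorem 5.1.** We have $\tau\ge c/(\theta^2+h^6)$ and $\tau\ge c\,\theta^2/h^2$.

*Proof.* Here $O(h^k)$ denotes a function bounded by $Ch^ke^{C|p|}$, whose $L^2(\mu)$ norm is thus at most $Ch^k$. If $F$ is polynomial in $p$, the Taylor remainders of $F\circ\Psi_t$ obey such bounds, since derivatives of the geodesic flow grow at most exponentially with length.

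Write $t=hu$, with $u$ uniform on $(0,1)$. Put $\tilde H_t=H+t^2B+t^4B'$ and
$$G=H+\tfrac12h^2B+\tfrac1{30}h^3\hat HB+h^4\left(\tfrac13B'+\tfrac1{360}\hat H^2B\right).$$
By (2), $\tilde H_t\circ\Psi_t-\tilde H_t=O(h^6)$, and hence
$$G\circ\Psi_t-G=\left(t\hat H+\tfrac12t^2\hat H^2+t^3(\tfrac16\hat H^3+\hat B)\right)(G-\tilde H_t)+O(h^6).$$
Since $\hat BB=0$, the right side is
$$\begin{aligned}&h^3u(\tfrac12-u^2)\,\hat HB+h^4\left(\tfrac u{30}+\tfrac{u^2}2(\tfrac12-u^2)\right)\hat H^2B+h^5u(\tfrac13-u^4)\,\hat HB'\\&\qquad+h^5\left(\tfrac u{360}+\tfrac{u^2}{60}+\tfrac{u^3}6(\tfrac12-u^2)\right)\hat H^3B+O(h^6).\end{aligned}$$
All four polynomials in $u$ have mean zero.

A rejection has probability at most $|\delta H|=O(h^3)$. It replaces $G(\Psi_tz)$ by $G(q,-p)$, and these differ by $O(h^3)$. Therefore $\|\mathcal SG-G\|\le Ch^6$.

Now subtract the mean from $G$. The variance of $H$ is at least $n/2$, so $\|G\|\ge c$. As $G$ has degree at most four in $p$, we also have $\|\mathcal RG-G\|\le\sin^2\theta\,\|G\|$. Thus
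$$\|\mathcal PG-G\|\le(2\sin^2\theta+Ch^6)\|G\|,$$
and (1) gives the first bound.

For the second, let $\theta>0$ and fix a smooth non-zero function $\phi(q)$ of mean zero. Then $\mathcal S\phi=\phi+\frac h2\hat H\phi+O(h^2)$ and $\mathcal S\hat H\phi=\hat H\phi+O(h)$. Take
$$G=\phi+\frac{h\cos\psi}{2(1-\cos\theta)}\,\hat H\phi.$$
The explicit multiples of $\hat H\phi$ in $\mathcal PG-G$ cancel, leaving $\|\mathcal PG-G\|\le Ch^2/\theta^2$. The two terms of $G$ are orthogonal, so $\|G\|\ge\|\phi\|$, and (1) applies again. □

### The upper bound with refreshment

**Theorem 5.2.** For $\theta>0$ we have $\tau\le C(\theta^{-2}+\theta^2h^{-2})$.

*Proof.* Fix a small constant $r$, assume $h\le r$, and put
$$m=\lceil r\min(h^{-1},\theta^{-2})\rceil,\qquad\rho=mh,\qquad\mathcal K=\mathcal S(\mathcal R^2\mathcal S)^{m-1}.$$
Then $\rho\le2r$ and $(m-1)\theta^2\le r$. Note that $\mathcal R^2$ is a single refreshment with angle $\theta$.

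We first show that under $\mathcal K$, starting at $q_0$ with Gaussian momentum $p_0$, the law of the final position $q_m$ dominates $c\rho^{-n}$ times volume on the ball of radius $\rho/4$ about $q_0$. Use normal coordinates at $q_0$, and express momenta in an orthonormal frame that agrees with the coordinate frame there. With probability at least $\frac14$, the step sizes and refreshment noises satisfy
$$\ell\equiv\sum_jt_j\ge\frac\rho2,\qquad\max_{j<m}\Big|\sin\theta\sum_{i\le j}\cos^{j-i}\theta\;\eta_i\Big|\le r^{1/4}.$$
Indeed, the first event has probability $\frac12$. The second is independent of it, and has probability $1-O(r^{1/2})$ by Kolmogorov's maximal inequality.

Fix such steps and noises and let $|p_0|\le1$. Along the path on which every move is accepted, Gronwall's inequality gives
$$q_j=O(r),\qquad p_j=p_0+O(r^{1/4}),\qquad\frac{\partial q_j}{\partial p_0}=O(r),\qquad\frac{\partial p_j}{\partial p_0}=1+O(r).$$
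Summing the position increments shows that $p_0\mapsto q_m/\ell$ is within $O(r^{1/4})$ of the identity in $C^1$ on the unit ball. It therefore covers the ball of radius $\frac12$ with bounded Jacobian. All the moves are accepted with probability at least $e^{-Cmh^3}$, so the claim follows.

Now let $f$ have mean zero, and put $\delta=\|f\|^2-\|\mathcal P^{2m}f\|^2$. Write $\Pi$ for the average over $p$ and $f^\perp=f-\Pi f$. Any function $g$ satisfies
$$\|g\|^2-\|\mathcal Rg\|^2\ge c\theta^2\|g^\perp\|^2\ge c\theta^2\|(\mathcal Rg)^\perp\|^2.$$
With $g_j=\mathcal R\mathcal P^jf$, it follows that
$$\sum_{j<2m}\left(\|g_j^\perp\|^2+\|(\mathcal Sg_j)^\perp\|^2\right)\le C\delta/\theta^2.$$
Since $\mathcal Kg_j=\mathcal Sg_{j+m-1}$, some $j<m$ satisfies $\|g_j^\perp\|^2+\|(\mathcal Kg_j)^\perp\|^2\le C\delta/(m\theta^2)$.

For a stationary transition $z_0\to z_m$ of $\mathcal K$,
$$\langle|g_j(z_m)-\mathcal Kg_j(z_0)|^2\rangle=\|g_j\|^2-\|\mathcal Kg_j\|^2\le\delta.$$
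Put $\phi=\Pi g_j$ and $\phi'=\Pi\mathcal Kg_j$. Using the claim and $m\theta^2\le C$, we get
$$\rho^{-n}\iint_{d(x,q)\le\rho/4}|\phi(x)-\phi'(q)|^2\le\frac{C\delta}{m\theta^2}.\tag{9}$$

On the other hand, since $\phi$ has mean zero,
$$\|\phi\|^2\le C\rho^{-n-2}\iint_{d(x,y)\le\rho/8}|\phi(x)-\phi(y)|^2.\tag{10}$$
To see this, divide the segment between two points of a convex chart into $k\asymp1/\rho$ equal pieces. The Cauchy–Schwarz inequality and summation cost a factor $k^2$, and changing variables to the endpoints of one piece costs $k^n$. Finitely many charts are then joined as in Theorem 3.1.

Insert $\phi'(q)$ between $\phi(x)$ and $\phi(y)$ in (10), and average over $d(q,x)\le\rho/8$. With (9) this gives
$$\|\mathcal P^{2m}f\|^2\le\|g_j\|^2=\|\phi\|^2+\|g_j^\perp\|^2\le\frac{C\delta}{m\theta^2\rho^2}.$$
Hence $\|\mathcal P^{2m}\|^2\le(1+cm\theta^2\rho^2)^{-1}$, so $\tau\le C/(\theta^2\rho^2)$. Finally $\rho\ge r\min(1,h/\theta^2)$. □

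Theorems 5.1 and 5.2 prove Theorem 1.1(a). Part (b) follows from Theorem 4.1 when $\theta\le h^3$, and from Theorem 5.2 when $\theta\ge h^3$.

## 6. Examples

### 6.1 Generic potentials

**Theorem 6.1.** Embed $\mathcal M$ smoothly in a Euclidean space, and let $\mathcal F$ be the space of polynomials of degree at most $4n+3$, restricted to $\mathcal M$. For any smooth $V_0$, Lebesgue-almost every $V\in V_0+\mathcal F$ is non-degenerate.

*Proof.* The space $\mathcal F$ realizes every jet of order $4n+3$ at each point. Consider $k$ smooth equations in $V$ and in a variable ranging over a manifold of dimension less than $k$, and suppose their derivative in $V$ is surjective. Their solution set then has dimension less than $\dim\mathcal F$, so for almost every $V$ there is no solution.

For (N1) and (N2) the variable is a unit tangent vector $v$, which has $2n-1$ degrees of freedom. For (N1) use the $2n$ equations $dV=0$, $\nabla^2V(v,\cdot)=0$. For (N2) use the vanishing of the first $2n$ derivatives of $V$ along the geodesic with initial velocity $v$.

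For (N3) the variable is a point with $p\ne0$ together with a non-zero tangent vector $\xi=(\delta q,\delta p)$. We treat the cases $\delta q\ne0$ and $\delta q=0$ separately; each has dimension at most $4n$. Use the $4n+1$ equations $d(\hat H^kB)\xi=0$, $0\le k\le4n$. In coordinates,
$$\hat H^kB=a\,\partial^{k+2}V(p,\dots,p)+\text{terms involving only lower derivatives of }V.$$
The highest derivative of $V$ in the $k$th equation therefore enters as
$$a\,\partial^{k+3}V(p,\dots,p,\delta q)\quad\text{if }\delta q\ne0,\qquad a(k+2)\,\partial^{k+2}V(p,\dots,p,\delta p)\quad\text{if }\delta q=0.$$
These are non-zero linear functionals of derivatives of strictly increasing order. The derivative in $V$ is thus triangular and surjective. □

### 6.2 The pendulum

The potential $V=-\cos q$ on the circle is an explicit non-degenerate example. Conditions (N1) and (N2) are clear. If (N3) failed at a point with $p\ne0$, then $\hat H^kB$ would vanish there for all $k\ge1$. By analyticity $B$ would be constant on the orbit through that point. But on an energy level $B$ is a quadratic polynomial in $\cos q$, with leading coefficient $2a-b\ne0$.

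### 6.3 Lattice gauge theory

Suppose $V$ is invariant under a Killing field $Z$ of constant length one. For a smooth gauge-invariant lattice action, with the usual bi-invariant metric on the links, a normalized infinitesimal gauge transformation at one site is such a field.

The charge $p(Z)$ is conserved by $\sigma_T$ and $\sigma_V$, and it changes sign on rejection. Moreover $p(Z)^2-1$ is a Hermite polynomial of degree two. Hence
$$\mathcal P\big(p(Z)^2-1\big)=\cos^2\theta\,\big(p(Z)^2-1\big).$$
The factor $\cos^2\theta$ in the drift condition of [3] is thus an exact eigenvalue, for any distribution of step sizes and any number of steps. By (1), $\tau\ge1/(2\sin^2\theta)$. Together with Theorem 1.1(a), this gives $\tau\asymp\theta^{-2}+\theta^2h^{-2}$ for the single-step chain.
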